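# On the Fréchet Differentiability of Moreau Envelopes and Copies of $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau envelopes of proper lower semicontinuous convex functions are known to be Gâteaux differentiable when the norm is uniformly Gâteaux differentiable. For a Banach space with such a norm, and more generally for a subspace of a weakly compactly generated space, we show that one equivalent norm makes all these envelopes generically Fréchet differentiable if and only if the space does not contain $\ell_1$. Uniform Gâteaux differentiability can be kept under this renorming. For every norm on an arbitrary Banach space containing $\ell_1$, we construct a Lipschitz sublinear function whose envelopes of all indices are nowhere Fréchet differentiable. A separable example shows that the renorming in the positive result cannot be omitted.

*Keywords:* Moreau envelope, Fréchet differentiability, UG-smooth norm, renorming, spaces not containing $\ell_1$, quotient norms.

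*2020 Mathematics Subject Classification:* 49J52, 46B03, 46B20.

## 1. Introduction

The Moreau envelope replaces a convex function by a more regular one, and the gain depends on the norm. Zagrodny [17, Corollary 2.3] showed that, for a uniformly Gâteaux differentiable (UG) norm, the envelopes of all proper lower semicontinuous convex functions are Gâteaux differentiable. He also obtained weak* convergence of their derivatives, see [17, Theorem 4.2]. We ask how much more a good norm can give. Can it be chosen so that every envelope has points of Fréchet differentiability?

In an Asplund space any norm will do. Outside this class, the closest result we know is due to Deville, Godefroy, Hare and Zizler [5]. They proved that all Gâteaux differentiable continuous convex functions on a separable space are densely Fréchet differentiable exactly when the dual has the weak* convex point of continuity property. In such spaces any UG norm will do. In the opposite direction, every non-Asplund space has an equivalent nowhere Fréchet differentiable norm [6, Chapter I], and every space containing $\ell_1$ has an equivalent octahedral norm [11]. These results supply one bad norm and do not decide whether there is a good one.

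We show that the dividing line is the presence of $\ell_1$. Let $E$ be a subspace of a weakly compactly generated (WCG) space. This covers all separable spaces and all spaces with a UG norm. If $E$ does not contain $\ell_1$, then for a residual set of equivalent norms every envelope is Gâteaux differentiable everywhere and Fréchet differentiable on a dense $G_\delta$ set. Such a norm can be taken UG whenever $E$ has a UG norm, see Theorem 3.1. This goes beyond the spaces covered by [5]: Example 5.1 is a separable space without $\ell_1$ on which a certain UG norm has nowhere Fréchet differentiable envelopes. We do not know whether the WCG assumption can be dropped from the assertion on Fréchet differentiability.

If an arbitrary Banach space contains $\ell_1$, then *every* equivalent norm has nowhere Fréchet differentiable envelopes, see Theorem 4.2. This includes norms which are themselves Fréchet differentiable on a dense open set, such as the usual norm of $\ell_\infty$. For these envelopes the weak* convergence in [17, Theorem 4.2] cannot be improved to weak convergence at any point, even for a constant sequence of functions, see Corollary 4.3. For subspaces of WCG spaces, the two theorems also characterize the absence of $\ell_1$ by the differentiability of quotient norms, see Corollary 4.4.

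Several ingredients are classical. The averaging argument of Section 3 was suggested by Bourgain's description of spaces without $\ell_1$ through small convex combinations of weak* slices, see [10]. The dominating measures are those familiar from Pietsch's theorem. The projections and the gluing of seminorms follow the methods of Amir–Lindenstrauss, Troyanski and Deville, see [1] and [6, Chapters VI, VII], and the residuality argument follows [9]. Section 4 uses a Cantor scheme of the kind associated with Pełczyński's theorem [14]. The main new step is a dual norm whose convergence, together with weak* convergence, allows dominating measures to be carried along a sequence of functionals.

## 2. Preliminaries

Throughout, $(E,\|\cdot\|)$ is a real Banach space with closed unit ball $B_E$, and $K$ is the closed unit ball of $E^*$ with the weak* topology. Elements of $E$ are regarded as continuous functions on $K$. "Contains $\ell_1$" refers to isomorphic copies. By Rosenthal's theorem [15], if $E$ does not contain $\ell_1$, then each bounded sequence in $E$ has a weakly Cauchy subsequence.

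Let $f:E\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Let $|\cdot|$ be an equivalent norm with dual norm $p$, and let $\lambda>0$. The *Moreau envelope*
$$e_\lambda f(x):=\inf_{y\in E}\Big(f(y)+\frac1{2\lambda}|x-y|^2\Big)$$
is finite, convex and continuous, and its conjugate is
$$(e_\lambda f)^*=f^*+\frac\lambda2p^2. \tag{1}$$
The word "envelope" always refers to such an $f$.

For a continuous convex $\varphi:E\to\mathbb R$ and $\delta\ge0$ put
$$\partial_\delta\varphi(x):=\{z\in E^*\mid \varphi(x)+\varphi^*(z)\le\langle z,x\rangle+\delta\}.$$
These sets are convex and weak* compact, and for fixed $\delta$ they are bounded locally uniformly in $x$. We use the following facts, see [3, Chapter 4].

* (Šmulyan) The function $\varphi$ is Gâteaux differentiable at $x$ if and only if $\partial\varphi(x)$ is a singleton. It is Fréchet differentiable at $x$ if and only if $\operatorname{diam}\partial_\delta\varphi(x)\to0$ as $\delta\downarrow0$.
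* (Brøndsted–Rockafellar) If $\eta>0$ and $z\in\partial_{\eta^2}\varphi(x)$, then there are $x'\in E$ and $z'\in\partial\varphi(x')$ with $\|x'-x\|\le\eta$ and $\|z'-z\|\le\eta$.

A norm is UG if and only if its dual norm $p$ is weak* uniformly rotund, see [6, Section II.6]. This means that for bounded sequences in $E^*$,
$$2p(z_i)^2+2p(w_i)^2-p(z_i+w_i)^2\to0\quad\Longrightarrow\quad z_i-w_i\to0\ \text{weakly*}. \tag{2}$$
A space with a UG norm is isomorphic to a subspace of a WCG space [8].

Suppose that $E$ is a subspace of a WCG space. Then $E^*$ has an equivalent strictly convex dual norm. For WCG spaces this is proved in [1], and it passes to subspaces by the Hahn–Banach theorem.

Moreover, by [7] there is a linearly dense set $\Gamma\subset B_E$ with the following property. For every $\varepsilon>0$ one can write $\Gamma=\bigcup_n\Gamma_n^\varepsilon$ so that $\{\gamma\in\Gamma_n^\varepsilon\mid|\langle z,\gamma\rangle|>\varepsilon\}$ is finite for all $n$ and all $z\in K$. (If $E$ is separable, any countable linearly dense subset of $B_E$ will do.) Enumerate the finite unions of the sets $\Gamma_n^{1/k}$ as $\Gamma_1,\Gamma_2,\dots$. Then for all $z\in E^*$, $\varepsilon>0$ and finite $A\subset\Gamma$ there is $n$ such that
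$$A\subset\Gamma_n\quad\text{and}\quad\{\gamma\in\Gamma_n\mid|\langle z,\gamma\rangle|>\varepsilon\}\ \text{is finite}. \tag{3}$$
In particular, $\operatorname{supp}z:=\{\gamma\in\Gamma\mid\langle z,\gamma\rangle\ne0\}$ is countable.

**Lemma 2.1.** *Let $E$ be a subspace of a WCG space and let $\Gamma$ be as above. There are linear subspaces $E_S\subset E$, indexed by $S\subset\Gamma$ and increasing with $S$, such that:*

(a) *$E_S=\bigcup\{E_A\mid A\subset S\text{ finite}\}$ and $S\subset E_S$;*

(b) *$\operatorname{cl}E_S$ is complemented in $E$, and it is separable if $S$ is countable;*

(c) *for any $z_1,z_2\in E^*$ there are $i\in\{1,2\}$ and $u\in B_E\cap E_{\operatorname{supp}z_i}$ with $\langle z_2-z_1,u\rangle\ge\frac14\|z_2-z_1\|$.*

*Proof.* For each rational linear combination $x$ of elements of $\Gamma$ choose $w_x\in K$ with $\langle w_x,x\rangle=\|x\|$. Let $H(S)$ be the smallest set $H$ such that $S\subset H\subset\Gamma$ and $\operatorname{supp}w_x\subset H$ for all $x\in\operatorname{span}_{\mathbb Q}H$. It is countable if $S$ is countable. It is also the union of the sets $H(A)$ over finite $A\subset S$. Put $E_S:=\operatorname{span}H(S)$. Then (a) holds.

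For $x\in\operatorname{span}_{\mathbb Q}H(S)$ and $y\in\operatorname{span}(\Gamma\setminus H(S))$ we have
$$\|x\|=\langle w_x,x+y\rangle\le\|x+y\|.$$
Hence there is a projection $P_S$ onto $\operatorname{cl}E_S$ which has norm at most one and vanishes on $\Gamma\setminus H(S)$. This proves (b). Testing on $\Gamma$, we see that these projections commute and that $P_{\operatorname{supp}z}^*z=z$.

To prove (c), put $d:=z_2-z_1$ and $Q_i:=P^*_{\operatorname{supp}z_i}$. By commutativity, $(I-Q_1)(I-Q_2)d=0$, that is,
$$d=Q_1d+(I-Q_1)Q_2d.$$
Thus $\|Q_id\|\ge\|d\|/3$ for some $i$. Since $\|Q_id\|$ is the norm of the restriction of $d$ to $E_{\operatorname{supp}z_i}$, (c) follows. □

The rest of this section applies to any Banach space. We say that a finite positive Radon measure $\rho$ on $K$ *dominates* $z\in E^*$ if
$$|\langle z,x\rangle|\le\int_K|x(w)|\,d\rho(w)\quad\text{for all }x\in E.$$
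Every $z$ is dominated by a point mass of weight $\|z\|$. Domination is preserved by positive linear combinations of the pairs $(z,\rho)$, and by increasing $\rho$.

For a strictly positive $g\in C(K)$, let $q_g$ be the dual norm of the equivalent norm $\|x\|_g:=\max_{w\in K}|x(w)|/g(w)$. Then
$$q_g(z)=\min\Big\{\int g\,d\rho\ \Big|\ \rho\text{ dominates }z\Big\}. \tag{4}$$
The inequality "$\le$" is immediate. For the converse, note that $x\mapsto x/g$ embeds $(E,\|\cdot\|_g)$ isometrically into $C(K)$. Hence $\langle z,x\rangle=\int (x/g)\,d\mu$ for a signed measure $\mu$ of norm $q_g(z)$, and $\rho:=|\mu|/g$ attains the minimum. By (4), $q_g$ is increasing and positively homogeneous in $g$.

**Lemma 2.2.** *Let $G\subset C(K)$ be a finite-dimensional subspace containing the constants. Assume that $z,z_1,z_2,\ldots\in E^*$ satisfy*
$$\limsup_{i\to\infty}q_g(z_i)\le q_g(z)\quad\text{for all strictly positive }g\in G.$$
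*If $\rho$ dominates $z$, then there are measures $\rho_i$ dominating $z_i$ such that $\int g\,d\rho_i\to\int g\,d\rho$ for all $g\in G$.*

*Proof.* Let $D_i\subset G^*$ consist of the restrictions to $G$ of the measures dominating $z_i$. This set is nonempty and convex. We have to show that $\operatorname{dist}(\rho|_G,D_i)\to0$.

Suppose not. Passing to a subsequence and separating, we find $\eta>0$ and $g_i\in G$ with $\|g_i\|_\infty=1$ such that
$$\int g_i\,d\rho'\ge\int g_i\,d\rho+\eta\quad\text{whenever }\rho'\text{ dominates }z_i.$$
Arbitrary positive point masses can be added to $\rho'$, so $g_i\ge0$. We may assume that $g_i\to g\in G$ uniformly. Fix $t>0$ with $t\rho(K)<\eta$. For large $i$ we have $g_i\le g+t$, and so (4) gives
$$\liminf_{i\to\infty}q_{g+t}(z_i)\ge\int g\,d\rho+\eta>\int(g+t)\,d\rho\ge q_{g+t}(z).$$
This contradicts the assumption. □

## 3. Fréchet differentiability of envelopes in spaces without $\ell_1$

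In this section we construct norms which serve all convex functions at once. The set of equivalent norms carries the topology of uniform convergence on bounded sets. It is a Baire space, and duality identifies it homeomorphically with the set $\mathcal P$ of equivalent dual norms.

**Theorem 3.1.** *Let $E$ be a subspace of a WCG space, and assume that $E$ does not contain $\ell_1$. There is a residual set $\mathcal R$ of equivalent norms on $E$ with the following property. For each norm in $\mathcal R$, each proper lower semicontinuous convex $f$ and each $\lambda>0$, the envelope $e_\lambda f$ is Gâteaux differentiable on $E$ and Fréchet differentiable on a dense $G_\delta$ subset of $E$. Every equivalent UG norm is a limit of UG norms from $\mathcal R$.*

We first construct one norm that provides the hypothesis of Lemma 2.2. For a finite $A\subset\Gamma$, let $\mathcal A_A$ be the closed subalgebra of $C(K)$ generated by $1$ and $E_A$. It is separable and closed under taking absolute values.

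**Lemma 3.2.** *Let $E$ be a subspace of a WCG space. There is a strictly convex $N\in\mathcal P$ with the following property. If $z_i\to z$ weakly\*, $N(z_i)\to N(z)$, and $A\subset\operatorname{supp}z$ is finite, then*
$$\limsup_{i\to\infty}q_g(z_i)\le q_g(z)\quad\text{for all strictly positive }g\in\mathcal A_A. \tag{5}$$

*Proof.* For every finite $B\subset\Gamma$ choose a dense sequence $\{g_{B,k}\}_{k=1}^\infty$ in $\{g\in\mathcal A_B\mid0<g\le1\}$. Write $q_{B,k}:=q_{g_{B,k}}$, so that $q_{B,k}\le\|\cdot\|$. For integers $n,k,l\ge1$ and $0\le m\le\operatorname{card}\Gamma_n$ put
$$\Theta_{n,m,k,l}(z):=\sup_{B\subset\Gamma_n,\ \operatorname{card}B=m}\Big(\sum_{\gamma\in B}|\langle z,\gamma\rangle|+\frac1l\,q_{B,k}(z)\Big).$$
This is a weak* lower semicontinuous seminorm bounded by $(m+1)\|\cdot\|$. Enumerate the seminorms $\Theta_{n,m,k,l}/(m+1)$ as $N_1,N_2,\dots$. Take a strictly convex $N_0\in\mathcal P$ and define
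$$N^2:=\sum_{j\ge0}2^{-j}N_j^2.$$
Then $N\in\mathcal P$ is strictly convex.

Let $z_i$, $z$ and $A$ be as in the statement. Each term of the series is weak* lower semicontinuous, and so is the sum of the remaining terms. Therefore $N_j(z_i)\to N_j(z)$ for every $j$.

Choose $\varepsilon>0$ with $|\langle z,\gamma\rangle|>\varepsilon$ for all $\gamma\in A$, and then $n$ as in (3). The set
$$B:=\{\gamma\in\Gamma_n\mid|\langle z,\gamma\rangle|>\varepsilon\}$$
is finite and contains $A$. Let $m:=\operatorname{card}B$. There is $\kappa>0$ such that $|\langle z,\gamma\rangle|\ge\varepsilon+\kappa$ on $B$. So replacing $B$ by any other $m$-element subset of $\Gamma_n$ lowers the sum of the numbers $|\langle z,\gamma\rangle|$ by at least $\kappa$.

Fix $l>\|z\|/\kappa$. For every $k$, the supremum defining $\Theta_{n,m,k,l}(z)$ is then attained at $B$. Consequently
$$\limsup_{i\to\infty}\Big(\sum_{\gamma\in B}|\langle z_i,\gamma\rangle|+\frac1l q_{B,k}(z_i)\Big)\le\Theta_{n,m,k,l}(z)=\sum_{\gamma\in B}|\langle z,\gamma\rangle|+\frac1l q_{B,k}(z).$$
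The finite sums converge, so the inequality in (5) holds for each $g_{B,k}$. By density, monotonicity and homogeneity in $g$, it holds for all strictly positive $g\in\mathcal A_B$. Finally, $\mathcal A_A\subset\mathcal A_B$. □

**Proposition 3.3.** *Let $E$ be as in Theorem 3.1 and $N$ as in Lemma 3.2. Assume that $p\in\mathcal P$ is strictly convex and that*
$$z_i\to z\ \text{weakly*},\quad p(z_i)\to p(z)\quad\Longrightarrow\quad N(z_i)\to N(z). \tag{6}$$
*Then every envelope $\varphi=e_\lambda f$ formed with the predual norm of $p$ is Gâteaux differentiable on $E$ and Fréchet differentiable on a dense $G_\delta$ set.*

*Proof.* All distances below are measured in the original norm $\|\cdot\|$.

*Step 1: approximate subgradients.* By (1), $\varphi^*$ is strictly convex on its domain. Hence each $\partial\varphi(x)$ is a singleton $\{\varphi'(x)\}$, and $\varphi$ is Gâteaux differentiable.

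Let $z=\varphi'(x)$ and $z_i\in\partial_{\delta_i}\varphi(x)$, where $\delta_i\to0$. The sequence $\{z_i\}$ is bounded and its weak* cluster points belong to $\partial\varphi(x)$. Thus $z_i\to z$ weakly*, and
$$\limsup_{i\to\infty}\varphi^*(z_i)\le\langle z,x\rangle-\varphi(x)=\varphi^*(z).$$
Both summands in (1) are weak* lower semicontinuous, so $p(z_i)\to p(z)$. By (6) and Lemma 3.2, inequality (5) holds for every finite $A\subset\operatorname{supp}z$.

*Step 2: reduction.* For $r>0$ let $O_r$ be the set of all $x$ such that $\operatorname{diam}\partial_\delta\varphi(x)<r$ for some $\delta>0$. This set is open, because $\partial_{\delta/2}\varphi(x')\subset\partial_\delta\varphi(x)$ for $x'$ near $x$. The points of Fréchet differentiability form the set $\bigcap_kO_{1/k}$. By Baire's theorem it suffices to show that each $O_r$ is dense.

Suppose that a nonempty open set $U$ misses $O_{3\varepsilon}$ for some $\varepsilon>0$. Then for every $x\in U$ there is a sequence $\{z_i\}$ with
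$$z_i\in\partial_{1/i^2}\varphi(x),\qquad\|z_i-\varphi'(x)\|>\varepsilon. \tag{7}$$
Fix $x_0\in U$ and $M>\|\varphi'(x_0)\|$. We shall construct $u_1,u_2,\ldots\in B_E$ such that for each $m\ge0$ there are $x\in U$ and a measure $\rho$ satisfying

(i) $\rho$ dominates $\varphi'(x)$ and $\rho(K)<M$;

(ii) $u_1,\dots,u_m\in E_{\operatorname{supp}\varphi'(x)}$;

(iii) $\int|u_j-u_k|\,d\rho>\varepsilon/15$ for $1\le j<k\le m$.

Here $|u_j-u_k|$ is the absolute value of a function on $K$. For $m=0$ we take $x_0$ and a point mass.

*Step 3: the induction.* Let $u_1,\dots,u_m$, $x$ and $\rho$ satisfy (i)–(iii). Put $z:=\varphi'(x)$ and take $z_i$ as in (7). By Lemma 2.1(a) there is a finite $A\subset\operatorname{supp}z$ with $u_1,\dots,u_m\in E_A$. The space
$$G:=\operatorname{span}\big(\{1\}\cup\{|u_j-u_k|\mid j,k\le m\}\big)$$
lies in $\mathcal A_A$. By Step 1 and Lemma 2.2 there are measures $\rho_i$ dominating $z_i$ with $\rho_i|_G\to\rho|_G$.

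Let $t\in\{1/3,2/3\}$. The functional $(1-t)z+tz_i$ belongs to $\partial_{1/i^2}\varphi(x)$. The Brøndsted–Rockafellar theorem gives $x_i^t$ such that, with $z_i^t:=\varphi'(x_i^t)$,
$$\|x_i^t-x\|\le1/i,\qquad\|z_i^t-(1-t)z-tz_i\|\le1/i. \tag{8}$$
Thus $z_i^t$ is dominated by
$$\rho_i^t:=(1-t)\rho+t\rho_i+\sigma_i^t,$$
where $\sigma_i^t$ is a point mass of weight at most $1/i$. We have $x_i^t\to x$, $z_i^t\to z$ weakly*, and $\rho_i^t|_G\to\rho|_G$. So for large $i$ and both values of $t$, we get $x_i^t\in U$ and $A\subset\operatorname{supp}z_i^t$, and the pair $(x_i^t,\rho_i^t)$ satisfies (i)–(iii) with $u_1,\dots,u_m$.

Put $d_i:=z_i^{2/3}-z_i^{1/3}$. By Lemma 2.1(c) there are $t_i\in\{1/3,2/3\}$ and $v_i\in B_E\cap E_{\operatorname{supp}z_i^{t_i}}$ with $\langle d_i,v_i\rangle\ge\|d_i\|/4$. By (8), $\|3d_i-(z_i-z)\|\le6/i$. Together with (7), this yields
$$\liminf_{i\to\infty}\langle z_i-z,v_i\rangle\ge\varepsilon/4.$$
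On the other hand, $\langle z_i-z,u_j\rangle\to0$ for $j\le m$. Hence, for large $i$ and all $j\le m$,
$$\frac\varepsilon5<\langle z_i-z,v_i-u_j\rangle\le\int|v_i-u_j|\,d(\rho_i+\rho)\le3\int|v_i-u_j|\,d\rho_i^{t_i}.$$
Fix such a large $i$ and put $u_{m+1}:=v_i$. Then (i)–(iii) hold for $m+1$ with the pair $(x_i^{t_i},\rho_i^{t_i})$.

*Step 4: the contradiction.* The measures obtained for $m=0,1,2,\dots$ are bounded, so they have a weak* cluster point $\rho_\infty$ in $C(K)^*$. By (iii),
$$\int|u_j-u_k|\,d\rho_\infty\ge\varepsilon/15\quad\text{for all }j\ne k.$$
Since $E$ does not contain $\ell_1$, a subsequence of $\{u_j\}$ converges pointwise on $K$. By dominated convergence it is Cauchy in $L_1(\rho_\infty)$, which is impossible. □

*Proof of Theorem 3.1.* For $k\in\mathbb N$ let $\mathcal G_k$ consist of those $p\in\mathcal P$ for which there are $r\in\mathcal P$ and $\theta>0$ with
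$$\sup_K|p^2-r^2-\theta N^2|<\theta/k. \tag{9}$$
This set is open. It is dense, because it contains all norms $(r^2+\theta N^2)^{1/2}$. Let $\mathcal R$ be the set of predual norms of the elements of $\bigcap_k\mathcal G_k$. We check the assumptions of Proposition 3.3 for $p\in\bigcap_k\mathcal G_k$. By homogeneity, it is enough to consider functionals in $K$.

Suppose that $p(z)=p(w)=p(\frac{z+w}2)$. Then (9) and the convexity of $r^2$ give
$$\tfrac12N(z)^2+\tfrac12N(w)^2-N(\tfrac{z+w}2)^2\le2/k$$
for every $k$. Since $N$ is strictly convex, $z=w$.

Suppose next that $z_i\to z$ weakly* and $p(z_i)\to p(z)$. Then (9) and the lower semicontinuity of $r$ give $\limsup_iN(z_i)^2\le N(z)^2+2/k$ for every $k$. As $N$ is weak* lower semicontinuous, (6) follows.

Finally, if $r$ is dual to a UG norm, then $(r^2+\theta N^2)^{1/2}$ satisfies (2), belongs to every $\mathcal G_k$, and tends to $r$ as $\theta\downarrow0$. □

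## 4. Nowhere Fréchet differentiable envelopes in spaces containing $\ell_1$

In this section the norm is arbitrary and is not changed. We look for a weak* compact convex set on which the dual norm is weak* continuous, although all its nonempty relatively open subsets have large diameter. We begin with a standard minimality argument.

**Lemma 4.1.** *Let $c>0$, let $\{h_m\}_{m=1}^\infty\subset E$, and let $L_0\subset K$ be weak\* compact. Assume that $\pi(z):=(\langle z,h_m\rangle)_m$ maps $L_0$ onto $\{-c,c\}^{\mathbb N}$. Then there is a nonempty compact $L\subset L_0$ such that, on each nonempty relatively open $V\subset L$, all but finitely many $h_m$ take both values $\pm c$.*

*Proof.* By compactness and Zorn's lemma there is a minimal compact $L\subset L_0$ which $\pi$ maps onto $\{-c,c\}^{\mathbb N}$. Then $\pi(L\setminus V)$ is a proper closed subset of this product. So $\pi(V)$ contains a nonempty basic open set, and such a set restricts only finitely many coordinates. □

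**Theorem 4.2.** *Let $(E,\|\cdot\|)$ be any Banach space containing $\ell_1$, and let $0<c<1$. There are a $1$-Lipschitz sublinear function $f:E\to\mathbb R$ and a sequence $\{h_m\}_{m=1}^\infty\subset B_E$ such that*
$$\lim_{m\to\infty}e_\lambda f(x+th_m)=e_\lambda f(x)+c|t|\quad\text{for all }x\in E,\ t\in\mathbb R,\ \lambda>0. \tag{10}$$
*If $E$ is separable, there is also a proper closed subspace $Y\subset E$ such that*
$$\liminf_{m\to\infty}\operatorname{dist}(x+th_m,Y)\ge\operatorname{dist}(x,Y)+c|t|\quad\text{for all }x\in E,\ t\in\mathbb R. \tag{11}$$
*In particular, the functions $e_\lambda f$, and in the separable case the norm of $E/Y$, are nowhere Fréchet differentiable.*

The envelopes of $f$ are $1$-Lipschitz, so no constant greater than $1$ is possible in (10).

*Proof.* *Step 1: a Cantor scheme.* By James' distortion theorem [13], there are $b_k\in B_E$ with $\|\sum\alpha_kb_k\|\ge c\sum|\alpha_k|$ for all finitely supported scalar sequences. By the Hahn–Banach theorem, the compact set
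$$\{z\in K\mid|\langle z,b_k\rangle|=c\text{ for all }k\}$$
realizes all sequences of signs. Let $L$ be its subset given by Lemma 4.1 for $\{b_k\}$.

We construct vectors $h_m\in\{b_k\mid k\in\mathbb N\}$ and nonempty relatively open sets $V_s\subset L$, for $s\in\{-1,1\}^m$, starting from $V_\emptyset=L$. Write $C_s:=\operatorname{cl}^{w^*}\operatorname{conv}V_s$. At each level $m\ge1$ we require the following.

(a) For $s\in\{-1,1\}^{m-1}$ and $\sigma=\pm1$, we have $\operatorname{cl}^{w^*}V_{(s,\sigma)}\subset\{z\in V_s\mid\langle z,h_m\rangle=\sigma c\}$.

(b) There is a finite $F_m\subset B_E$ such that for every real family $(a_s)_{s\in\{-1,1\}^m}$ some $y\in F_m$ satisfies
$$\|w\|\le\langle w',y\rangle+2^{-m}\sum_s|a_s|\quad\text{for all }w,w'\in\sum_sa_sC_s.$$

(c) If $E$ is separable, the sets $V_s$ of level $m$ have diameter at most $2^{-m}$ in a fixed metric for $K$. Moreover, for each choice of signs $(\sigma_s)$ there is one $b_k$ which equals $\sigma_sc$ on $V_s$ for all $s\in\{-1,1\}^m$.

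Each requirement survives when the sets of level $m$ are replaced by smaller nonempty open sets. So we can arrange them one after another.

For (a), choose $h_m$ taking both values on every set of level $m-1$, split these sets accordingly, and shrink the pieces. For (c), treat the finitely many choices of signs in turn. Each time, use a $b_k$ which takes both values on all the current sets and keep the appropriate pieces. Then make the diameters small.

For (b), put $\eta:=2^{-m}/3$ and first fix a family with $\sum|a_s|=1$. Let $r$ be the supremum of the norm on $\sum a_sV_s$. Choose $z_s\in V_s$ and $y\in B_E$ with $\langle\sum a_sz_s,y\rangle>r-\eta$. Shrink each $V_s$ around $z_s$ so that $y>r-\eta$ on all of $\sum a_sV_s$. By convexity and weak* lower semicontinuity,
$$\|w\|\le r\le\langle w',y\rangle+\eta\quad\text{for all }w,w'\in\sum_sa_sC_s.$$
Repeat this for each member of a finite $\eta$-net of $\{(a_s)\mid\sum|a_s|=1\}$ in the $\ell_1$-norm. Passing from an arbitrary normalized family to a nearest member of the net moves each of $w,w'$ by at most $\eta$. This proves (b).

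Put $\Delta:=\bigcap_m\bigcup_{s\in\{-1,1\}^m}\operatorname{cl}^{w^*}V_s$. By (a) and compactness, $z\mapsto(\langle z,h_m\rangle)_m$ maps $\Delta$ onto $\{-c,c\}^{\mathbb N}$. The sets $\Delta_s:=\Delta\cap V_s$ of level $m$ form a clopen partition of $\Delta$, and $h_{m+1}$ takes both values on each of them.

*Step 2: proof of (10).* Let $L'\subset\Delta$ be given by Lemma 4.1 for $\{h_m\}$. Put
$$C:=\operatorname{cl}^{w^*}\operatorname{conv}L',\qquad f(x):=\max_{z\in C}\langle z,x\rangle.$$
For each $m$, the set $C$ lies in the convex hull of the finitely many compact convex sets $C_s$ of level $m$. So (b), with $w=w'$, gives
$$0\le\|z\|-\max_{y\in F_m}\langle z,y\rangle\le2^{-m}\quad\text{for all }z\in C.$$
Thus the dual norm is weak* continuous on $C$. By (1),
$$e_\lambda f(x)=\max_{z\in C}\Big(\langle z,x\rangle-\frac\lambda2\|z\|^2\Big). \tag{12}$$
Since $|\langle z,h_m\rangle|\le c$ on $C$, we get $e_\lambda f(x+th_m)\le e_\lambda f(x)+c|t|$.

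Fix $\delta>0$, and let $W$ be the subset of $C$ on which the function maximized in (12) exceeds $e_\lambda f(x)-\delta$. It is nonempty and relatively weak* open. Hence it contains a finite convex combination of points of $L'$. By continuity it then contains a convex combination $\sum_j\alpha_jW_j$ of nonempty relatively open sets $W_j\subset L'$.

For all large $m$, the vector $h_m$ takes both values on every $W_j$. So there is $z\in W$ with $t\langle z,h_m\rangle=c|t|$, and (12) gives
$$e_\lambda f(x+th_m)\ge e_\lambda f(x)+c|t|-\delta.$$
This proves (10).

*Step 3: proof of (11).* Let $E$ be separable. Let $R:E\to C(\Delta)$ be the restriction operator and put $Y:=\ker R$. Since $Rh_1\neq0$, this subspace is proper. For a signed measure $\mu$ on $\Delta$, property (c) gives
$$\|R^*\mu\|\ge c\sum_{s\in\{-1,1\}^m}|\mu(\Delta_s)|\longrightarrow c\|\mu\|.$$
So $R^*$ is bounded below, and by the closed range theorem its range is $Y^\perp$.

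Given $x$ and $t$, choose $\mu$ with $\|R^*\mu\|=1$ and $\langle R^*\mu,x\rangle=\operatorname{dist}(x,Y)$. Note that $\|\mu\|\ge1$. At level $m$ put $a_s:=\mu(\Delta_s)$. Let $\nu_s$ be the normalized restriction to $\Delta_s$ of $\mu^+$ if $a_s>0$, and of $\mu^-$ if $a_s<0$. If $a_s=0$, let $\nu_s$ be any probability measure on $\Delta_s$. Then $\mu_m:=\sum a_s\nu_s$ satisfies
$$R^*\mu_m\in\sum_sa_sC_s,\qquad\|\mu-\mu_m\|=\|\mu\|-\sum_s|a_s|\longrightarrow0.$$

Choose $z_s\in\Delta_s$ with $ta_s\langle z_s,h_{m+1}\rangle=c|ta_s|$, and put $w_m:=\sum a_sz_s\in Y^\perp$. By (b),
$$\|w_m\|\le\|R^*\mu_m\|+2^{-m}\|\mu\|\longrightarrow1.$$
By (c) and the uniform continuity of $x$ on $\Delta$,
$$\langle w_m,x+th_{m+1}\rangle\longrightarrow\operatorname{dist}(x,Y)+c|t|\,\|\mu\|.$$
These two relations give (11).

Finally, if $\varphi$ is Fréchet differentiable at $x$, then $\varphi(x+th)+\varphi(x-th)-2\varphi(x)=o(t)$ uniformly for $h$ in the unit ball. This is incompatible with (10) and with (11). □

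For a UG norm, [17, Theorem 4.2] gives in particular $(e_\lambda f)'(v_n)\to(e_\lambda f)'(\bar x)$ weakly* whenever $v_n\to\bar x$. By Mazur's theorem and the next result, for the function above this cannot be improved to weak convergence at any $\bar x$.

**Corollary 4.3.** *Let $E$, $c$ and $f$ be as in Theorem 4.2. Let $\lambda>0$, $\bar x\in E$ and $x^*\in\partial(e_\lambda f)(\bar x)$. There is a sequence $v_n\to\bar x$ such that*
$$\operatorname{dist}\Big(x^*,\ \operatorname{conv}\bigcup_n\partial(e_\lambda f)(v_n)\Big)\ge c/2.$$

*Proof.* Put $\varphi:=e_\lambda f$, and consider an open ball with centre $x$ and radius greater than $t>0$. By (10), for large $m$ and both signs $\sigma$, the open set
$$\{v\mid\varphi(v)-\varphi(v-\sigma th_m)>ct/2\}$$
contains $x+\sigma th_m$, and so it meets the ball. Every subgradient $z$ at a point of this set satisfies $\sigma\langle z,h_m\rangle>c/2$.

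Start with the open balls $B_n$ of centre $\bar x$ and radius $1/n$. At stage $k$, choose $m_k$ so large that the above applies to the current balls $B_1,\dots,B_k$. Choose a sign $\sigma_k$ with $\sigma_k\langle x^*,h_{m_k}\rangle\le0$. Replace each of these $k$ balls by a ball of radius at most $1/k$, with closure inside the old one, on which all subgradients satisfy $\sigma_k\langle z,h_{m_k}\rangle>c/2$.

Let $v_n$ be the common point of the successive versions of $B_n$. Then $v_n\to\bar x$. Each convex combination $z$ of subgradients at $v_1,\dots,v_k$ satisfies $\sigma_k\langle z-x^*,h_{m_k}\rangle>c/2$. □

The two theorems combine into the following characterization.

**Corollary 4.4.** *Let $E$ be a subspace of a WCG space. The following are equivalent.*

(i) *$E$ does not contain $\ell_1$.*

(ii) *For some equivalent norm, every envelope is Fréchet differentiable on a dense $G_\delta$ set.*

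(iii) *For some equivalent norm, every envelope has a point of Fréchet differentiability.*

(iv) *For some equivalent norm, the norm of every nonzero quotient of $E$ has a point of Fréchet differentiability.*

*If $E$ has a UG norm, then the norms in* (ii)–(iv) *can be required to be UG.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), with a UG norm when there is one. The implication (ii)⇒(iii) is trivial, and (iii)⇒(i) follows from Theorem 4.2.

The envelope of the indicator function of a proper closed subspace $Y$ is $\operatorname{dist}(\cdot,Y)^2/(2\lambda)$. Under (ii) it is Fréchet differentiable at some $x\notin Y$. Then the norm of $E/Y$ is Fréchet differentiable at $x+Y$, so (iv) holds.

Finally, let $E$ contain $\ell_1$. By Lemma 2.1, a copy of $\ell_1$ lies in a separable complemented subspace. Hence $E$ has a separable quotient containing $\ell_1$. For any equivalent norm on $E$, Theorem 4.2 gives a further quotient whose norm is nowhere Fréchet differentiable. So (iv) fails. □

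## 5. On the necessity of renorming

It remains to ask whether every UG norm has the property of Theorem 3.1. The following example shows that it need not. The convex set used below is modelled on the simplex of Argyros, Odell and Rosenthal [2], and no novelty is claimed for it.

A bounded set is *weakly precompact* if each sequence in it has a weakly Cauchy subsequence. We use two known facts. The closed absolutely convex hull of a weakly precompact set is weakly precompact [16]. An operator which maps the unit ball onto a weakly precompact set factors through a Banach space not containing $\ell_1$, see [12, Theorem 2.3], which is based on [4].

**Example 5.1.** *There are a separable Banach space $E$ not containing $\ell_1$, an equivalent UG norm on $E$, and a continuous sublinear function $f$ such that $e_\lambda f$ is nowhere Fréchet differentiable for every $\lambda>0$.*

*Proof.* For $i\ge2$ choose a probability vector $(a_{ij})_{j<i}$, in such a way that every finitely supported rational probability vector on $\mathbb N$ is chosen infinitely often. Consider the Markov chain on $\mathbb N$ which moves from $i$ to $j<i$ with probability $a_{ij}$ and stops at $1$. Let $\omega_i(j)$ be the probability that the chain started at $i$ visits $j$, the initial state counting as a visit. Then $\omega_i(1)=1$ and
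$$\omega_i=\mathbf 1_{\{i\}}+\sum_{j<i}a_{ij}\omega_j.$$

Let $\Omega$ be the closed convex hull of the points $\omega_i$ in $[0,1]^{\mathbb N}$, and let $\xi_j\in C(\Omega)$ be the coordinate functions. A nonempty relatively open subset of $\Omega$ contains a rational convex combination $\omega$ of the points $\omega_j$. It therefore contains $\omega+\mathbf 1_{\{i\}}$ for infinitely many $i$. Thus
$$\text{on each nonempty open subset of }\Omega\text{ some }\xi_i\text{ has oscillation }1. \tag{13}$$

We claim that $\{\xi_j\mid j\in\mathbb N\}$ is weakly precompact. By compactness and a diagonal argument, any infinite set of indices contains $j_1<j_2<\cdots$ such that, for some $\alpha\in[0,1]$,
$$|\omega_{j_l}(j_k)-\alpha|\le2^{-k}\quad\text{whenever }l>k.$$
For the chain started at $i$, let $\pi_l$ be the probability that $j_l$ is the first of the states $j_1,j_2,\dots$ to be visited. Then $\sum_l\pi_l\le1$, and the Markov property gives
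$$\omega_i(j_k)=\pi_k+\sum_{l>k}\pi_l\,\omega_{j_l}(j_k).$$
This differs from $\pi_k+\alpha\sum_{l>k}\pi_l$ by at most $2^{-k}$. Hence
$$\sum_k|\omega(j_{k+1})-\omega(j_k)|\le5$$
for $\omega=\omega_i$. By convexity and lower semicontinuity the same bound holds for all $\omega\in\Omega$. So the bounded sequence $\{\xi_{j_k}\}$ converges pointwise on $\Omega$, and it is weakly Cauchy in $C(\Omega)$. This proves the claim.

Apply the two facts above to the operator $\ell_1\to C(\Omega)$ which sends the $j$-th unit vector to $\xi_j$. After rescaling, we obtain a Banach space $E$ not containing $\ell_1$, an operator $J:E\to C(\Omega)$, and vectors $h_j\in B_E$ with $Jh_j=\xi_j$. Replace $E$ by the closed span of these vectors. Then $E$ is separable and every function $Jx$ is affine.

The map sending $\omega\in\Omega$ to the functional $x\mapsto Jx(\omega)$ is affine and weak* continuous. Its image $C\subset E^*$ is therefore convex and weak* compact, and $h_1=1$ on $C$. By (13), each nonempty relatively weak* open subset of $C$ has diameter at least $1$.

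Put $M:=\sup_{z\in C}\|z\|$ and
$$p(z)^2:=\max\{|\langle z,h_1\rangle|,\ \|z\|/M\}^2+\sum_j2^{-j}\langle z,h_j\rangle^2.$$
This is an equivalent dual norm. It satisfies (2), because the vectors $h_j$ are linearly dense. So its predual norm is UG. The first term equals $1$ on $C$, and hence $p$ is weak* continuous on $C$.

Let $f$ be the support function of $C$, and form its envelopes with the predual norm of $p$. For $x\in E$ and $\lambda,\delta>0$, formula (1) shows that $\partial_\delta(e_\lambda f)(x)$ contains
$$\Big\{z\in C\ \Big|\ \langle z,x\rangle-\frac\lambda2p(z)^2>e_\lambda f(x)-\delta\Big\}.$$
This set is nonempty and relatively weak* open in $C$, so its diameter is at least $1$. By Šmulyan's criterion, $e_\lambda f$ is not Fréchet differentiable at $x$. □
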